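\documentclass[11pt,a4paper,fleqn]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=2.6cm]{geometry}

\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\newcommand{\Ex}{\mathbb E}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\cW}{\mathcal W}
\newcommand{\cG}{\mathcal G}
\newcommand{\cR}{\mathcal R}
\newcommand{\hG}{\widehat\Gamma}
\newcommand{\hb}{\widehat\beta}
\newcommand{\hS}{\widehat S}
\newcommand{\tb}{\widetilde\beta}
\newcommand{\cb}{\check\beta}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\nm}[1]{\lVert #1\rVert}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\title{\bf The Limits of Coordinate Selection for Projection Estimators
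in Functional Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The thresholded projection estimator of Cardot and Johannes is minimax when a
two-sided link condition ties the covariance operator to the basis. We ask how far
this condition can be weakened if the basis functions entering the least squares
fit are selected individually. We prove that a slope can be estimated consistently
in this way, for every injective covariance operator, if and only if its
coefficients are absolutely summable. For any other slope there is a Gaussian
regressor for which, at every sample size and with probability close to one, no
subset of the basis gives a better estimate than zero. We then keep only the lower
half of the link condition, for Gaussian regressors with covariance of bounded
trace, and estimate the $s$-th derivative of a slope of smoothness $p>s+1/2$.
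The minimax rates are unchanged. However, for exponential decay the best selection
rule loses exactly half a derivative in the worst case. For decay $j^{-2a}$, the
best worst-case rate among rules that depend on the regressors only is
$n^{-q/(\nu-1+q/\nu)}$ up to logarithmic factors, where $q=2p-2s-1$ and
$\nu=2p+2a$. This is polynomially slower than the minimax rate.
\end{abstract}

\noindent{\it Keywords:} Galerkin method, Link condition, Subset selection,
Lower bound, Derivative estimation, Determinantal sampling.

\section{Introduction}\label{sec:intro}
Regressing a scalar response on a random curve is a basic task of functional data
analysis (\citet{RS}). We work with the model
\begin{equation}\label{model}
Y=\int_0^1\beta(t)X(t)\,dt+\sigma\epsilon,\qquad\sigma>0,
\end{equation}
where $X$ is a centered random element of $L^2[0,1]$ with $\Ex\nm{X}^2<\infty$
and $\epsilon$ is standard normal and independent of $X$. The slope $\beta$ solves
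$g=\Gamma\beta$, where $g=\Ex[YX]$ and $\Gamma$ is the covariance operator of $X$.
From an i.i.d.\ sample $(Y_i,X_i)_{i\le n}$ one forms
\[
\widehat g=\frac1n\sum_{i=1}^nY_iX_i,\qquad
\hG=\frac1n\sum_{i=1}^n\ip{X_i,\cdot}X_i .
\]
Since $\Gamma$ is nuclear, the equation has to be regularized. This can be done by
principal components (\citet{HH}), by a roughness penalty (\citet{CKS},
\citet{CY}), or by projection onto a fixed orthonormal basis $\{\psi_j\}$.

The third approach is that of \citet{CJ}. They fit $\psi_1,\dots,\psi_m$ by
ordinary least squares, and return zero if the norm of the inverse Gram matrix
exceeds a threshold. Let $\Upsilon$ be the operator with
$\Upsilon\psi_j=\upsilon_j\psi_j$ for a decreasing summable sequence $\upsilon$.
Their rates rest on moment assumptions and on the link condition
\begin{equation}\label{link}
d^{-1}\nm{\Upsilon f}\le\nm{\Gamma f}\le d\,\nm{\Upsilon f},\qquad f\in L^2[0,1].
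\end{equation}
For the $s$-th derivative of a slope of smoothness $p$ they obtain the minimax
rates
\begin{equation}\label{CJrates}
n^{-(2p-2s)/(2p+2a+1)}\ \text{ if }\upsilon_j=j^{-2a},\qquad
(\log n)^{-(p-s)/a}\ \text{ if }\upsilon_j=\exp(-j^{2a}).
\end{equation}
\citet{CoJ} attain these rates with a data-driven $m$, again under \eqref{link}.
Some condition on $\Gamma$ is needed even for consistency, because least squares
projections can diverge (\citet{Se}, \citet{ST}, \citet{Ki}). These
counterexamples, however, defeat one sequence of subspaces fixed in advance. They
leave open what can be achieved by choosing the basis functions after seeing the
data.

In their conclusion, \citet{CJ} suggest letting the thresholding rule vary with the
coordinate. We study this proposal in the following form. For a finite
$S\subset\N$, let $\hb^S$ be the ordinary least squares fit on
$\{\psi_j:j\in S\}$. A \emph{selection estimator} is an estimator $\hb^{\hS}$ with
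an arbitrary random set $\hS$. Examples are the two estimators just cited,
stepwise regression, best subset selection and least squares after the Lasso
(\citet{BC}). We call it \emph{design-based} if $\hS$ is a function of
$X_1,\dots,X_n$ and of independent randomization, as it is for the threshold of
Cardot and Johannes. We obtain three results on this class.

First, for arbitrary injective $\Gamma$, consistency is governed by the condition
$\sum_j|\ip{\beta,\psi_j}|<\infty$. A single selection estimator is consistent for
all such slopes. For every other slope we construct a Gaussian regressor that
defeats all subsets simultaneously (Theorem \ref{th:cons}).

Second, for $p>1/2$ there is a randomized design-based rule whose maximal risk at
smoothness $p$ is bounded by a constant times the minimax risk at any smoothness
$p'<p-1/2$. This holds for every distribution of $X$ (Theorem \ref{th:half}).

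Third, we consider Gaussian regressors with $\Gamma\succeq\Upsilon/d$ and bounded
trace, and take $0\le s<p-1/2$. Over this class the minimax rates are still
\eqref{CJrates}. In the exponential case, the best rate of a selection estimator
over the class is $(\log n)^{-(p-s-1/2)/a}$. In the polynomial case, the best rate
of a design-based selection estimator is, up to logarithmic factors,
\begin{equation}\label{newrate}
\delta_n:=n^{-q/(\nu-1+q/\nu)},\qquad q:=2p-2s-1,\quad\nu:=2p+2a
\end{equation}
(Theorems \ref{th:lower} and \ref{th:upper}). Both rates are slower than
\eqref{CJrates}. Estimators that set fitted coefficients to zero without refitting
are not selection estimators, and one of them does attain \eqref{CJrates}
(Proposition \ref{pr:trunc}).

The lower bounds are our main contribution. To our knowledge they are new, as is
the exponent \eqref{newrate}. The upper bounds build on two known devices. One is
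sign-constrained refitting of the Lasso (\citet{BBRS}, \citet{CHS}), which we
combine with the standard convergence argument for $\ell^1$ penalties
(\citet{GHS}). The other is determinantal sampling of columns, used by
\citet{BBC} to bound prediction errors. We use expectation formulas of \citet{MDK}
and \citet{DKM}, and add a second moment inequality for the fitted coefficients.

Section \ref{sec:gen} treats arbitrary covariance operators and Section
\ref{sec:rates} the one-sided link condition. Section \ref{sec:concl} lists what
remains open. All proofs are in the Appendix.

\section{Selection estimators, the general case}\label{sec:gen}
\subsection{Notations and assumptions.}
We identify $f\in L^2[0,1]$ with its coefficients $f_j=\ip{f,\psi_j}$, and
operators with their matrices. The coefficients of $X$ are written $[X]_j$, the
indicator vector of $S$ is $\one_S$, and $\Pi_m=I-\Pi_m^\perp$ keeps the
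coefficients $j\le m$. For $s\ge0$, positive weights $\omega$ and a non-negative
operator $A$, put
\[
|f|_1=\sum_j|f_j|,\quad \nm{f}_s^2=\sum_jj^{2s}f_j^2,\quad
\nm{f}_\omega^2=\sum_j\omega_jf_j^2,\quad \nm{f}_A^2=\ip{Af,f}.
\]
Let $\cW_p^\rho=\{f:\nm{f}_p^2\le\rho\}$ with $\rho>0$. For the trigonometric
basis this is a periodic Sobolev ellipsoid, and $\nm{f}_s^2$ is equivalent to
$\nm{f}^2+\nm{f^{(s)}}^2$.

For finite $S$, we denote by $A_S$ the principal submatrix of $A$, and by
$A_S^{-1}$ its inverse extended by zeros. We call $S$ \emph{admissible} if $\hG_S$
is nonsingular. The empty set is admissible, and $\hS$ is always required to be
admissible. The least squares fit, its empirical target and the Galerkin solution
are
\[
\hb^S=\hG_S^{-1}\widehat g,\qquad \bar\beta^S=\hG_S^{-1}\hG\beta,\qquad
\beta^S=\Gamma_S^{-1}\Gamma\beta,
\]
with $\hb^\emptyset=0$. Given the regressors, $\hb^S$ has mean $\bar\beta^S$ and
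covariance $(\sigma^2/n)\hG_S^{-1}$. We write $\Ex_X$ for expectation given
$X_1,\dots,X_n$.

\subsection{Consistency.}
Our first result identifies the slopes for which selection makes every stability
assumption on $\Gamma$ unnecessary.

\begin{theo}\label{th:cons}
Assume an $n$-sample from \eqref{model}.
\begin{itemize}
\item[(i)] There is a selection estimator $\hb$, depending on the data only, such
that $|\hb-\beta|_1\to0$ in probability whenever $\Gamma$ is injective and
$|\beta|_1<\infty$.
\item[(ii)] Let $\beta\in L^2[0,1]$ with $|\beta|_1=\infty$, and let
$0<\alpha<1$. There is a Gaussian regressor with injective covariance operator such
that, for every $n\ge1$,
\[
P\bigl(\nm{\hb^S-\beta}\ge\nm{\beta}\ \text{ for all admissible }S\bigr)
\ge1-\alpha .
\]
\end{itemize}
\end{theo}

\begin{rem}
Part (ii) applies even if $S$ is chosen by an oracle who knows $\beta$ and sees the
data. For the trigonometric basis it covers every slope with a jump, and also
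$\beta(t)=t$. Moreover, $\cW_p^\rho\subset\ell^1$ exactly when $p>1/2$. Thus
selection can be consistent at all $\beta\in\cW_p^\rho$, for all injective
$\Gamma$, if and only if $p>1/2$.\hfill$\square$
\end{rem}

\subsection{The upper bound.}
The estimator in Theorem \ref{th:cons}(i) uses the responses to select. We now
define a design-based one. For $\tau>0$ let $B=\Diag(j^{2p})$ and
$A=\tau B^{-1/2}\hG B^{-1/2}$. Draw $\hS$ according to
\begin{equation}\label{dpp}
P(\hS=S\mid X_1,\dots,X_n)=\frac{\det A_S}{\det(I+A)},\qquad
\text{and set}\quad\cb^\tau:=\hb^{\hS}.
\end{equation}
Here $\det A_\emptyset=1$. Since $A$ has finite rank, this is a probability
distribution on the admissible sets. If $\hG$ is diagonal, the coordinates are kept
independently with probabilities $\tau\hG_{jj}/(\tau\hG_{jj}+j^{2p})$. The rule is
therefore a randomized version of the coordinatewise threshold
$\hG_{jj}^{-1}\le\tau j^{-2p}$. Put
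$R=B^{-1/2}(I+A)^{-1}B^{-1/2}=(\tau\hG+B)^{-1}$.

\begin{prop}\label{pr:dpp}
If $\nm{\beta}_p<\infty$, then for all $\ell\in L^2[0,1]$
\[
\Ex_X\ip{\ell,\cb^\tau-\beta}^2\le
\bigl(\nm{\beta}_p^2+\sigma^2\tau/n\bigr)\ip{R\ell,\ell}.
\]
\end{prop}

For $\tau=n$ the right-hand side can be compared with a Bayes risk. This gives a
bound that needs no link condition and no moments of $X$ beyond the second.

\begin{theo}\label{th:half}
Let $0\le p'<p-1/2$. There is a constant $C$, depending only on $p-p'$, $\rho$ and
$\sigma$, such that for every distribution of $X$, every $\omega$ and every $n$,
\[
\sup_{\beta\in\cW_p^\rho}\Ex\nm{\cb^n-\beta}_\omega^2\le
C\,\inf_{\tb}\sup_{\beta\in\cW_{p'}^\rho}\Ex\nm{\tb-\beta}_\omega^2 .
\]
The infimum is over all estimators, including those that know the distribution
of $X$.
\end{theo}

\section{Derivative estimation under a one-sided link condition}\label{sec:rates}
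In this section $X$ is Gaussian. Let $\upsilon_1=1$. For $j\ge2$ let either
$\upsilon_j=j^{-2a}$ with $a>1/2$ (the \emph{polynomial case}) or
$\upsilon_j=\exp(-j^{2a})$ with $a>0$ (the \emph{exponential case}). For $d\ge2$
define
\[
\cG=\{\Gamma:\ \Gamma\succeq\Upsilon/d,\ \tr\Gamma\le d\tr\Upsilon\},\qquad
\cR_s(\tb)=\sup_{\Gamma\in\cG}\ \sup_{\beta\in\cW_p^\rho}\Ex\nm{\tb-\beta}_s^2,
\]
where $\succeq$ is the order of quadratic forms. Because the square root is
operator monotone, $\cG$ contains all covariance operators satisfying \eqref{link}.
It also allows the regressor to vary more than \eqref{link} permits. We write
$\lesssim$ for inequalities that hold for large $n$ up to a constant depending on
$a,p,s,d,\rho,\sigma$, and we use $q$, $\nu$ and $\delta_n$ from \eqref{newrate}.

\paragraph{The lower bound.}
The next result shows that this additional variation harms selection estimators,
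even when $\Gamma$ is known.

\begin{theo}\label{th:lower}
Let $0\le s<p-1/2$. For each large $n$ there is a $\Gamma\in\cG$, depending on $n$,
with the following property.
\begin{itemize}
\item[(i)] In the polynomial case, every design-based selection estimator satisfies
\[
\sup_{\beta\in\cW_p^\rho}\Ex\nm{\hb^{\hS}-\beta}_s^2\gtrsim\delta_n(\log n)^{-18}.
\]
\item[(ii)] In the exponential case, there is a $\beta\in\cW_p^\rho$, depending on
$n$, such that with probability tending to one
\[
\inf_{S\ \mathrm{admissible}}\nm{\hb^S-\beta}_s^2\gtrsim(\log n)^{-(p-s-1/2)/a}.
\]
\end{itemize}
\end{theo}

\begin{rem}
In (ii), $\Gamma-\Upsilon$ has rank one. In (i) it has rank $O(\log^3n)$, the
variances are $\Gamma_{jj}=(1+o(1))\upsilon_j$, and all correlations between
distinct coefficients of $X$ are $O(1/\log n)$. The construction makes every choice
of coordinates from a frequency band $2^k$ sensitive to omitted variables. Omitting
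the next band then costs $2^{-kq}$. Omitting most of a band of size $m$ costs
$2^{k(2a+2s)}m^{-\nu}$, while fitting that band costs the variance
$m^{2a+2s+1}/n$. The three terms balance at $\delta_n$.\hfill$\square$
\end{rem}

\paragraph{The upper bound.}
The rule \eqref{dpp} matches both lower bounds, the first up to its logarithmic
factor.

\begin{theo}\label{th:upper}
Let $0\le s<p-1/2$.
\begin{itemize}
\item[(i)] In the polynomial case, $\cR_s(\cb^\tau)\lesssim\delta_n$ for
$\tau=n^{\nu(\nu-1)/(\nu(\nu-1)+q)}$.
\item[(ii)] In the exponential case,
$\cR_s(\cb^n)\lesssim(\log n)^{-(p-s-1/2)/a}$.
\end{itemize}
\end{theo}

The loss is due to the method and not to the class $\cG$. It disappears if the high
frequencies are fitted and then discarded.

\begin{prop}\label{pr:trunc}
Let $p>1/2$ and $0\le s<p$. Take $m=n^{1/(2p+2a+1)}$ in the polynomial case and
$m=(\frac12\log n)^{1/(2a)}$ in the exponential case. Then $\cR_s(\Pi_m\cb^n)$ is
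bounded by a constant times the corresponding rate in \eqref{CJrates}.
\end{prop}

Since $\Upsilon\in\cG$, the lower bounds of \citet[Proposition 3.3]{CJ} show that
\eqref{CJrates} are the minimax rates for $\cR_s$.

\begin{rem}
In the polynomial case $\nu-q=2a+2s+1>1$, and therefore
\[
\frac q\nu<\frac{q}{\nu-1+q/\nu}<\frac{q+1}{\nu+1}.
\]
The outer terms are the minimax exponents at smoothness $p-1/2$ and $p$. For
$p=a=1$ and $s=0$ the three values are $1/4$, $4/13$ and $2/5$. In the exponential
case the whole half derivative is lost. In particular, when $p\ge1$, no selection
estimator can satisfy the bound of Theorem \ref{th:half} with some
$p'>p-1/2$.\hfill$\square$
\end{rem}

\begin{rem}
The sets $\{1,\dots,m\}$ can behave much worse on $\cG$, as an example in the
spirit of \citet{Se} shows. Let $\Gamma=\Upsilon+\sum_{k\ge2}u_k\otimes u_k$, where
$u_k=\sqrt{\upsilon_i}\,\psi_i+k^{-1}\psi_j$ with $i=2^k$ and $j=2^{k+1}+1$. For
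$2^k\le m<2^{k+1}$, the $i$-th coefficient of the Galerkin solution has error
$\beta_j/(2k\sqrt{\upsilon_i})$. Its maximal error over $\cW_p^\rho$ in the norm
$\nm{\cdot}_s$ thus tends to infinity with $m$. This happens for $p-s<a$ in the
polynomial case and for every $p$ in the exponential case.\hfill$\square$
\end{rem}

\section{Concluding remarks and perspectives}\label{sec:concl}
Selecting the basis functions individually gives consistency for all injective
covariance operators, provided that the coefficients of the slope are absolutely
summable. It does not give back the minimax rates under a one-sided link condition,
for any rule in the exponential case and for design-based rules in the polynomial
case.

We have not determined the best polynomial rate for rules that use the responses.
The logarithmic factor in Theorem \ref{th:lower}(i) has not been optimized, and the
operators in that theorem depend on $n$. It is also open whether a deterministic
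rule can satisfy Theorem \ref{th:half}.

\appendix
\section{Appendix: Proofs}
Notation introduced within a proof is local to it. Two technical lemmas are proved
at the end of the subsections in which they are used.

\subsection{Proofs of Section \ref{sec:gen}}
\paragraph{Proof of the consistency result.}
\begin{proof}[Proof of Theorem \ref{th:cons}(i)]
Let $W=\widehat g-\hG\beta$ and $\lambda=n^{-1/4}$. Then
$\Ex\nm{W}^2=\sigma^2\tr\Gamma/n$, so $\nm{W}=o_P(\lambda)$. Put
$Q(f)=(2n)^{-1}\sum_i(Y_i-\ip{X_i,f})^2$, which satisfies
\[
Q(f)-Q(\beta)=\tfrac12\nm{f-\beta}_{\hG}^2-\ip{W,f-\beta}.
\]
Let $\tb$ minimize $Q+\lambda|\cdot|_1$. It exists by weak compactness, and here
and below ties are broken measurably. With $\tilde h=\tb-\beta$, stationarity gives
\begin{equation}\label{kkt}
(W-\hG\tilde h)_j=\lambda\sign\tb_j\qquad\text{whenever }\tb_j\ne0 .
\end{equation}
The left-hand side is square summable, so $\tb$ has finite support.

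Consider the cone of those $f$ that vanish outside this support and satisfy
$f_j\tb_j\ge0$ for all $j$. Its image under $f\mapsto(\ip{X_i,f})_{i\le n}$ is
closed, so $Q$ attains its minimum on it. Let $\hb$ be a minimizer whose support
$\hS$ is smallest. If $\hG_{\hS}$ were singular, we could move $\hb$ along a null
vector until a coordinate vanished, without changing $Q$. Hence $\hS$ is
admissible. No sign constraint is active on $\hS$, so $\hb=\hb^{\hS}$.

We use twice that, for random $f^n$,
\begin{equation}\label{kadec}
|f^n|_1\le|\beta|_1+o_P(1)\ \text{ and }\ \nm{f^n-\beta}_{\hG}=o_P(1)
\quad\text{imply}\quad|f^n-\beta|_1=o_P(1).
\end{equation}
To see this, pass to subsequences along which the hypotheses hold almost surely. By
the law of large numbers $\nm{\hG-\Gamma}\to0$, so $\nm{f^n-\beta}_\Gamma\to0$. As
$f^n$ is bounded and $\Gamma$ is injective, $f^n\to\beta$ weakly, hence
coordinatewise. Fatou's lemma gives $|f^n|_1\to|\beta|_1$, and Scheff\'e's lemma
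gives \eqref{kadec}.

Comparing $\tb$ with $\beta$ yields
\[
\tfrac12\nm{\tilde h}_{\hG}^2+\lambda|\tb|_1\le\lambda|\beta|_1+\nm{W}\,|\tilde h|_1 .
\]
So \eqref{kadec} applies to $\tb$, and $|\tilde h|_1=o_P(1)$. The same inequality
then gives $\nm{\tilde h}_{\hG}^2=o_P(\lambda)$. Let $h=\hb-\beta$. From
$Q(\hb)\le Q(\tb)$ we get
\[
\nm{h}_{\hG}^2\le\nm{\tilde h}_{\hG}^2+2\nm{W}\,|h-\tilde h|_1
\le o_P(\lambda)(1+|\hb|_1).
\]
By \eqref{kkt} and the sign constraints,
\[
\lambda(|\hb|_1-|\tb|_1)=\ip{W-\hG\tilde h,h-\tilde h}
\le\nm{W}\,|h-\tilde h|_1+2\nm{\tilde h}_{\hG}^2+\nm{h}_{\hG}^2
\le o_P(\lambda)(1+|\hb|_1).
\]
Hence $|\hb|_1\le|\beta|_1+o_P(1)$ and $\nm{h}_{\hG}=o_P(1)$, and \eqref{kadec}
completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:cons}(ii)]
We begin with a small ball bound. Let $(Y,V)$ be centered and jointly Gaussian,
with $V$ nondegenerate and of dimension at most $n$. Let $x$ be the vector of
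regression coefficients of $Y$ on $V$, and $\hat x$ its least squares estimate.
Then
\begin{equation}\label{ball}
P(\nm{\hat x}\le3)\le3/\nm{x}\qquad\text{if }\nm{x}\ge6 .
\end{equation}
Indeed, given the regressors, $\ip{\hat x,x}/\nm{x}$ is normal with mean $\nm{x}$.
Whatever its variance, its density on $[-3,3]$ is at most
$(2\pi e)^{-1/2}/(\nm{x}-3)\le1/(2\nm{x})$.

Changing signs of basis functions and rescaling $Y$, we may assume that
$\beta_j\ge0$ and $\nm{\beta}=1$. Let $\alpha_k=2^{-k}\alpha/3$. Since
$|\beta|_1=\infty$, there are integers $0=M_0<M_1<\cdots$ such that the blocks
$I_k=\{M_{k-1}+1,\dots,M_k\}$ satisfy
\[
L_k:=\sum_{j\in I_k}\beta_j\ge6\cdot2^{M_{k-1}}/\alpha_k .
\]
Put $c_k=(2^kM_k)^{-1/2}$. With independent standard normal variables $Z_k$ and
$\xi_j$, define
\[
[X]_j=c_kZ_k+\theta_k(jZ_{k+1}+\xi_j),\qquad j\in I_k .
\]
The numbers $0<\theta_k\le c_{k+1}M_k^{-3/2}$ will be chosen successively. For any
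such choice $\Ex\nm{X}^2\le2$, and $\Gamma$ is injective because of the $\xi_j$.
Fix $k$ and consider the finitely many $S$ with $\max S\in I_k$ and $|S|\le n$.

\emph{Sets with at least two elements in $I_k$.} Let $i<j$ lie in $S\cap I_k$ and
put $h=\beta^S-\beta$. The identity $(\Gamma h)_j-(\Gamma h)_i=0$ reads
\[
(j-i)\Bigl\{\theta_k\sum_{l\in I_k}l\,h_l-c_{k+1}L_{k+1}\Bigr\}
+\theta_k(h_j-h_i)=0 .
\]
Therefore $\nm{h}\ge c_{k+1}L_{k+1}/(3\theta_kM_k^{3/2})$. If $\theta_k$ is small
enough, \eqref{ball} and a union bound show that $\nm{\hb^S}>3$ for all these sets,
except on an event of probability $\alpha_k$. The required smallness depends
neither on $n$ nor on the other $\theta_l$.

\emph{Sets with one element in $I_k$.} Write $S=T\cup\{j\}$ with
$T\subset\{1,\dots,M_{k-1}\}$. First regress $Y$ on
$V=(([X]_l)_{l\in T},c_kZ_k)$, which does not depend on $j$. Let
$x=((x_l)_{l\in T},x_*)$ be the coefficients. The residual is uncorrelated with
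$Z_k$, so
\[
c_kx_*+\theta_{k-1}\sum_{l\in T\cap I_{k-1}}l\,x_l=\Ex[YZ_k]\ge c_kL_k ,
\]
the sum being absent for $k=1$. Since $\theta_{k-1}M_{k-1}^{3/2}\le c_k$, this
gives $\nm{x}\ge L_k/2$. By \eqref{ball}, $\nm{\hat x}>3$ for all $T$, except on an
event of probability $2^{M_{k-1}}\cdot6/L_k\le\alpha_k$.

Now replace $c_kZ_k$ by $[X]_j$. This changes the empirical Gram matrix, and the
empirical cross moments with $Y$, by terms of expected norm at most $C_k\theta_k$.
The cross moments themselves have expected norm at most $C_k$. Because
$\Ex Y^2\le2+\sigma^2$, the constant $C_k$ can be taken independent of $n$ and of
all $\theta_l$. The inverse empirical Gram matrices of $V$, for $n\ge|S|$, exist
and converge almost surely. They are therefore tight, and their laws involve only
$\theta_1,\dots,\theta_{k-1}$. It follows that $\nm{\hb^S-\hat x}\to0$ in
probability as $\theta_k\to0$, uniformly in $n\ge|S|$ and in
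$(\theta_l)_{l>k}$. We choose $\theta_k$ so small that, in addition, all these
differences are at most $1$ except on an event of probability $\alpha_k$.

The exceptional probabilities add up to at most $\alpha$. Outside these events,
$\nm{\hb^S}\ge2$ for every nonempty admissible $S$. Thus $\nm{\hb^S-\beta}\ge1$,
and this also holds for $S=\emptyset$.
\end{proof}

\paragraph{Proof of the upper bound.}
\begin{proof}[Proof of Proposition \ref{pr:dpp}]
With $x=B^{1/2}\beta$ we have $\bar\beta^S=B^{-1/2}A_S^{-1}Ax$ and
$\hG_S^{-1}=\tau B^{-1/2}A_S^{-1}B^{-1/2}$. Write $\cb^\tau-\beta=h+v$ with
$h=\bar\beta^{\hS}-\beta$. Lemma \ref{lem:dpp}, applied to $x$ and $B^{-1/2}\ell$,
gives
\begin{equation}\label{three}
\Ex_X\ip{\ell,v}^2\le\frac{\sigma^2\tau}{n}\ip{R\ell,\ell},\quad
\Ex_X\nm{h}_{\hG}^2\le\frac{\nm{\beta}_p^2}{\tau},\quad
\Ex_X\ip{\ell,h}^2\le\nm{\beta}_p^2\ip{R\ell,\ell}.
\end{equation}
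The result follows because $v$ is centered given $\hS$ and the regressors.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:half}]
By the Cauchy--Schwarz inequality and density,
\begin{equation}\label{Rsup}
R_{jj}=\sup_f\frac{f_j^2}{\tau\nm{f}_{\hG}^2+\nm{f}_p^2},
\end{equation}
where $f\ne0$ ranges over the finitely supported sequences. Take $\tau=n$. By
Proposition \ref{pr:dpp}, the left-hand side in the theorem is at most
$(\rho+\sigma^2)\sum_j\omega_j\Ex R_{jj}$.

Let $\kappa^2=\rho/\sum_jj^{2p'-2p}$. Consider the prior under which the variables
$j^p\beta_j/\kappa$ are independent with density $\cos^2(\pi t/2)$ on $[-1,1]$.
This prior is carried by $\cW_{p'}^\rho$, and the density has Fisher information
$\pi^2$. We apply the van Trees argument (\citet{GL}) given the regressors. Let $U$
be the logarithmic derivative, in a finitely supported direction $f$, of the
product of prior density and likelihood. For any estimator $\tb$, integration by
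parts gives
\[
\Ex_X[U(\tb_j-\beta_j)]=f_j,\qquad
\Ex_XU^2=n\sigma^{-2}\nm{f}_{\hG}^2+\pi^2\kappa^{-2}\nm{f}_p^2,
\]
where the expectations include the prior. By the Cauchy--Schwarz inequality and
\eqref{Rsup}, $\Ex_X(\tb_j-\beta_j)^2\ge\min(\sigma^2,\kappa^2/\pi^2)R_{jj}$.
Multiplying by $\omega_j$, summing and taking expectations proves the theorem.
\end{proof}

\paragraph{A technical assertion.}
Part (a) below is due to \citet{MDK}, and (b) follows from a formula of
\citet{DKM}. The proof of (c) gives all three at once.

\begin{lem}\label{lem:dpp}
Let $A$ be a non-negative operator of finite rank on $\ell^2$, and let $S$ be drawn
with probability $\det A_S/\det(I+A)$. For $x,\ell\in\ell^2$ put
$r_S=x-A_S^{-1}Ax$. Then
\begin{itemize}
\item[(a)] $\Ex\ip{A_S^{-1}\ell,\ell}\le\ip{(I+A)^{-1}\ell,\ell}$,
\item[(b)] $\Ex\nm{r_S}_A^2\le\nm{x}^2$,
\item[(c)] $\Ex\ip{\ell,r_S}^2\le\nm{x}^2\ip{(I+A)^{-1}\ell,\ell}$.
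\end{itemize}
\end{lem}
\begin{proof}
We work in the exterior algebra over $\ell^2$, with the orthonormal basis
$e_S=\bigwedge_{j\in S}e_j$. Define $\mathbf A$ by
$\mathbf A(u_1\wedge\dots\wedge u_k)=Au_1\wedge\dots\wedge Au_k$ and
$\mathbf Ae_\emptyset=e_\emptyset$. It is non-negative and of finite rank, with
\[
\ip{\mathbf A(u_1\wedge\dots\wedge u_k),v_1\wedge\dots\wedge v_k}
=\det(\ip{Au_i,v_j}),\qquad\tr\mathbf A=\det(I+A)=:D.
\]
Let $c_x$ be exterior multiplication by $x$, which has norm $\nm{x}$. Its adjoint
$c_x^*$ is contraction with $x$. If $(v_i)$ is an orthonormal eigenbasis of $A$
with eigenvalues $\mu_i$, the Hilbert--Schmidt norm satisfies
\begin{equation}\label{HS}
\nm{\mathbf A^{1/2}c_\ell^*}_{HS}^2=\nm{c_\ell\mathbf A^{1/2}}_{HS}^2
=\sum_T\prod_{i\in T}\mu_i\sum_{j\notin T}\ip{\ell,v_j}^2
=D\ip{(I+A)^{-1}\ell,\ell}.
\end{equation}

Fix $S$ with $\det A_S>0$. The cofactor formula gives
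$\nm{c_\ell^*e_S}_{\mathbf A}^2=\det A_S\,\ip{A_S^{-1}\ell,\ell}$. Next,
$c_xe_S=r_S\wedge e_S$, and $\ip{Ar_S,e_j}=0$ for $j\in S$. Hence
$\nm{c_xe_S}_{\mathbf A}^2=\det A_S\,\nm{r_S}_A^2$. For the same reason, the two
terms in
\[
c_\ell^*c_xe_S=\ip{\ell,r_S}e_S-r_S\wedge c_\ell^*e_S
\]
are $\mathbf A$-orthogonal, so that
$\nm{c_\ell^*c_xe_S}_{\mathbf A}^2\ge\det A_S\,\ip{\ell,r_S}^2$.

Summing over $S$, we find that $D$ times the expectations in (a), (b) and (c) are
at most the squared Hilbert--Schmidt norms of $\mathbf A^{1/2}c_\ell^*$,
$\mathbf A^{1/2}c_x$ and $\mathbf A^{1/2}c_\ell^*c_x$, respectively. The assertions
follow from \eqref{HS}, $\nm{\mathbf A^{1/2}}_{HS}^2=D$ and $\nm{c_x}=\nm{x}$.
\end{proof}

\subsection{Proofs of Section \ref{sec:rates}}
Throughout, $n$ is large. We use the following fact (\citet[Theorem II.13]{DS}).
For $r\le n$, with probability at least $1-2e^{-t^2/2}$, all singular values of an
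$n\times r$ standard Gaussian matrix lie in
\begin{equation}\label{DS}
[\sqrt n-\sqrt r-t,\ \sqrt n+\sqrt r+t].
\end{equation}
In the polynomial case, let $\tau$ be as in Theorem \ref{th:upper}(i), and put
$m_*=\tau^{1/\nu}$ and $N=\tau^{1/(\nu-1)}$. A direct calculation gives
\begin{equation}\label{balance}
\delta_n=N^{-q}=N^{2a+2s}/\tau=m_*^{2a+2s+1}/n .
\end{equation}

\paragraph{Proof of the lower bound.}
\begin{proof}[Proof of Theorem \ref{th:lower}(i)]
\emph{The operator.} Set
\[
M=n^{1/(2a)},\quad\theta=(\log n)^{-2},\quad L=\lceil24\log n\rceil,\quad
k_0=\lceil4\log_2\log n\rceil,\quad k_1=\lceil\log_2M\rceil .
\]
Note that $2m_*\le M$ and that $M/n$ is a negative power of $n$. Let $I_k$ be the
set of even integers in $(2^k,2^{k+1}]$. Consider the triples $\alpha=(k,l,i)$ with
$k_0\le k\le k_1$, $0\le l\le k$ and $1\le i\le L$. Their number $D$ is
$O(\log^3n)$. Choose pairwise disjoint sets
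\[
H_\alpha\subset I_{k+1},\quad|H_\alpha|=\lfloor2^k/D\rfloor,\qquad
J_\alpha\subset\{j\in(m_*,2m_*]:j\text{ odd}\},\quad
|J_\alpha|=m':=\Bigl\lfloor\frac{m_*}{3D}\Bigr\rfloor .
\]
Let $V$ be the matrix with the $D$ columns
\begin{equation}\label{V}
V_\alpha=\theta\bigl(2^{-l/2}g_\alpha+\one_{H_\alpha}
+\one_{J_\alpha}/\sqrt{m'}\bigr),
\end{equation}
where the vectors $g_\alpha$, supported on $I_k$, are given by Lemma
\ref{lem:load}. Put $C=I+VV^t$ and $\Gamma=\Upsilon^{1/2}C\Upsilon^{1/2}$. The rows
of $V$ have norm at most one, so $\Gamma\succeq\Upsilon$ and
$\Gamma_{jj}\le2\upsilon_j$. Thus $\Gamma\in\cG$.

\emph{The slopes.} Let $u^\alpha=\one_{H_\alpha}/|H_\alpha|$ and
$\tilde u^\alpha=\one_{J_\alpha}/\sqrt{m'}$. Let $\mathcal B$ consist of the $2D+1$
vectors $\Upsilon^{-1/2}u^\alpha$, $\Upsilon^{-1/2}\tilde u^\alpha$ and
$\psi_{2^{k_0+1}}$, each rescaled so that $\nm{\beta}_p^2=\rho$.

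\emph{The event.} With probability tending to one, and with
$\eta=O(\sqrt{M/n})$,
\begin{gather}
\hG_{jj}\le4\max(\upsilon_j,1/n)\quad\text{for all }j,\label{ev1}\\
|\ip{(\hG-\Gamma)f,f'}|\le\eta\nm{f}_\Gamma\nm{f'}_\Gamma
\quad\text{for all $f,f'$ supported in }[1,8M].\label{ev2}
\end{gather}
The second statement follows from \eqref{DS} with $t=\sqrt M$. For the first,
$n\hG_{jj}/\Gamma_{jj}$ has a $\chi_n^2$ distribution. By Chebyshev's inequality the
failure probability is at most $(2/n)\sum_j\min\{1,(M/j)^{4a}\}=O(M/n)$.

Work on this event, and fix an admissible $S$. Since
$(\hG_S^{-1})_{jj}\ge1/\hG_{jj}$,
\begin{equation}\label{risk}
\Ex_X\nm{\hb^S-\beta}_s^2\ge\nm{\bar\beta^S-\beta}_s^2
+\frac{\sigma^2}{n}\sum_{j\in S}\frac{j^{2s}}{\hG_{jj}} .
\end{equation}
We show that this is $\gtrsim\theta^6\delta_n/D$ for some $\beta\in\mathcal B$,
uniformly in $S$. A design-based $\hS$ depends neither on $\beta$ nor on the
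errors. Averaging over $\mathcal B$ will therefore give the lower bound
$\theta^6\delta_n/D^2\gtrsim\delta_n(\log n)^{-18}$.

\emph{Three simple cases.} If $S$ contains some $j>M$, the last term in
\eqref{risk} is at least $\sigma^2/4$ by \eqref{ev1}. If
$S'=S\cap\bigcup_\alpha J_\alpha$ has more than $\theta^6m'$ elements, that term is
$\gtrsim\theta^6m'm_*^{2a+2s}/n\gtrsim\theta^6\delta_n/D$. If $S$ meets no $I_k$
with $k\ge k_0$, then for the multiple of $\psi_{2^{k_0+1}}$ the first term is
$\gtrsim(\log n)^{-8(p-s)}\ge\delta_n$.

\emph{The main case.} Suppose that none of these occurs. Let $k$ be the largest
index with $T=S\cap I_k\ne\emptyset$, so that $k_0\le k<k_1$. Take
$\alpha=(k,l,i)$, $w$ and $y$ from Lemma \ref{lem:load}. Let $u$ be either
$u^\alpha$ or $\tilde u^\alpha$, and let $\beta=\Upsilon^{-1/2}u$, not yet
rescaled. Then $\beta$ vanishes on $T$, and
$\nm{\beta}_\Gamma^2=\nm{u}^2+\nm{V^tu}^2\le2$.

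Put $x=\Upsilon^{1/2}\beta^S=C_S^{-1}Cu$. Let $u'$ be $u$ with its coordinates in
$S$ set to zero, and let $z=V^tu'$. The projection $C_S^{-1}C$ fixes $u-u'$, which
vanishes on $T$. Hence $x$ agrees with $C_S^{-1}Vz$ on $T$.

If $u=\tilde u^\alpha$, the only nonzero entry of $z$ is
$z_\alpha=\theta|J_\alpha\setminus S|/m'\ge\theta/2$. If $u=u^\alpha$, then $u'=u$
and $z$ is an average of rows of $V$, with $z_\alpha=\theta$. Its other nonzero
entries belong to columns $(k+1,\cdot,\cdot)$, and these columns vanish on
$S\setminus S'$ by the choice of $k$. In both cases $\nm{z}\le1$, and on $S$
\[
Vz=z_\alpha w+e,\qquad\text{with $e$ supported on $S'$ and }\
\nm{e}\le\theta\sqrt{|S'|/m'}\le\theta^4 .
\]
Since $\nm{w}\le1$, $\nm{C_S^{-1}}\le1$ and $\ip{Cy,y}\le2$, we obtain
\[
\Bigl(\sum_{j\in T}x_j^2\Bigr)^{1/2}\ge\ip{w,x}
\ge\frac\theta2\ip{C_S^{-1}w,w}-\theta^4
\ge\frac\theta2\,\frac{\ip{w,y}^2}{\ip{Cy,y}}-\theta^4
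\ge\frac{\theta^3}{36}-\theta^4 .
\]

We transfer this to $\bar\beta^S$. Let $f=\bar\beta^S-\beta^S$. The two sets of
normal equations and \eqref{ev2} give
\[
(1-\eta)\nm{f}_\Gamma^2\le\nm{f}_{\hG}^2
=\ip{(\hG-\Gamma)f,\beta-\beta^S}\le\eta\nm{f}_\Gamma\nm{\beta}_\Gamma .
\]
Thus $\nm{f}_\Upsilon\le\nm{f}_\Gamma=O(\eta)=o(\theta^3)$. Consequently
$\sum_{j\in T}\upsilon_j(\bar\beta^S_j)^2\gtrsim\theta^6$, and
\[
\nm{\bar\beta^S-\beta}_s^2\gtrsim\theta^6\,2^{k(2a+2s)} .
\]
Finally, $\nm{\beta}_p^2=\sum_jj^\nu u_j^2$ is $\lesssim D2^{k(\nu-1)}$ for
$u=u^\alpha$, and $\lesssim\tau$ for $u=\tilde u^\alpha$. After rescaling, the two
squared biases are at least constant multiples of
\[
\theta^6\,2^{-kq}/D\qquad\text{and}\qquad\theta^6\,2^{k(2a+2s)}/\tau .
\]
By \eqref{balance}, the first is at least $\theta^6\delta_n/D$ if $2^k\le N$, and
the second is at least $\theta^6\delta_n$ if $2^k>N$.
\end{proof}

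\begin{proof}[Proof of Theorem \ref{th:lower}(ii)]
Let $M=\lceil(3\log n)^{1/(2a)}\rceil$, $k=\lceil M^{q/(q+1)}\rceil$ and
$J=\{M+1,\dots,2M\}$. Then $\sum_{j>M}\upsilon_j=o(n^{-2})$, and $\upsilon_k$ tends
to zero faster than any power of $1/M$. With $\kappa^2=\rho/(1+4^p)$ and
independent standard normal variables $Z$ and $\xi_j$, put
\[
u=\sqrt{\upsilon_k}\,\psi_k+M^{-1/2}\one_J,\qquad
[X]_j=\sqrt{\upsilon_j}\,\xi_j+u_jZ,\qquad
\beta=\kappa\bigl(k^{-p}\psi_k+M^{-p-1/2}\one_J\bigr).
\]
Then $\Gamma=\Upsilon+u\otimes u\in\cG$ and $\beta\in\cW_p^\rho$.

Write $\ip{\cdot,\cdot}_n$ and $|\cdot|_n$ for the empirical inner product and norm
of random variables, and let $\eta=n^{-1/3}$. For $i<j$ in $J$ let
$\zeta_{ij}=(\sqrt{\upsilon_i}\xi_i-\sqrt{\upsilon_j}\xi_j)/
\sqrt{\upsilon_i+\upsilon_j}$, which is a multiple of $[X]_i-[X]_j$. With
probability tending to one:
\begin{itemize}
\item[(a)] all empirical inner products among $\xi_1,\dots,\xi_{2M},Z,\epsilon$ are
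within $\eta$ of their expectations;
\item[(b)] $\sum_{j>M}\upsilon_j|\xi_j|_n^2\le n^{-2}$;
\item[(c)] $|\ip{\zeta_{ij},\epsilon}_n|\ge n^{-3/5}$ for all $i<j$ in $J$.
\end{itemize}
Here (a) and (b) follow from the inequalities of Chebyshev and Markov. For (c),
each of the fewer than $M^2$ variables is, given the errors, centered normal with
variance $|\epsilon|_n^2/n$.

On this event, suppose that $h=\hb^S-\beta$ satisfies $\nm{h}_s^2\le cM^{-q}$ for
some admissible $S$. We derive a contradiction when the constant $c\le1$ is small.
First, $k\in S$, since otherwise $\nm{h}_s^2\ge\kappa^2k^{-(q+1)}\gtrsim M^{-q}$.
The residual of the fit is
\[
r=\sigma\epsilon-t_0Z-\sum_{j=1}^Mt_j\xi_j-w,\qquad
t_0=\ip{u,h},\quad t_j=\sqrt{\upsilon_j}\,h_j,
\]
where all $|t_j|\le2$, and $|w|_n\le1/n$ by (b). By (a), up to errors $O(M\eta)$,
we have $\ip{Z,r}_n=-t_0$, $\ip{\xi_j,r}_n=-t_j$ for $j\le M$, and
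$\ip{\xi_j,r}_n=0$ for $j\in J$.

The normal equations say that $\ip{[X]_j,r}_n=0$ for $j\in S$. For $j=k$ they give
\[
t_0+t_k=2\sqrt{\upsilon_k}\,h_k+M^{-1/2}\sum_{j\in J}h_j=O(M\eta),
\]
and hence
\begin{equation}\label{mass}
\sum_{j\in J}\hb^S_j=(\kappa+o(1))M^{1/2-p}.
\end{equation}
In particular $S$ meets $J$. The normal equation of an element of $S\cap J$ gives
$t_0=O(M\eta)$, and so $t_k=O(M\eta)$. For the other $j\le M$, we have
$t_j=O(M\eta)$ if $j\in S$, and $t_j=0$ otherwise.

If $S\cap J$ contained two indices $i<j$, then $\ip{\zeta_{ij},r}_n=0$. By (a) this
would give $\sigma\ip{\zeta_{ij},\epsilon}_n=O(M^2\eta^2+1/n)=o(n^{-3/5})$, contrary
to (c). So a single coefficient carries the whole sum \eqref{mass}. It follows that
$\nm{h}_s^2\ge(\kappa^2/2)M^{2s+1-2p}=(\kappa^2/2)M^{-q}$, which is the desired
contradiction. Since $M^{-q}$ is of order $(\log n)^{-(p-s-1/2)/a}$, the proof is
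complete.
\end{proof}

\paragraph{Proof of the upper bound.}
\begin{proof}[Proof of Theorem \ref{th:upper} and Proposition \ref{pr:trunc}]
Let first $p>1/2$ and $1\le\tau\le n$ be arbitrary. Put $M=\lfloor n/16\rfloor$, so
that $M^{-2p}\lesssim1/\tau$. Let $\Omega$ be the event that
$\nm{\Pi_Mf}_{\hG}\ge\nm{\Pi_Mf}_\Gamma/2$ for all $f$. By \eqref{DS},
$P(\Omega^c)\le2e^{-n/32}$. On $\Omega$,
\begin{equation}\label{emp}
\nm{\Pi_Mf}_\Upsilon^2\le8d\bigl(\nm{f}_{\hG}^2+\nm{\Pi_M^\perp f}_{\hG}^2\bigr).
\end{equation}
Moreover,
$\nm{\Pi_M^\perp f}_{\hG}^2+\nm{\Pi_M^\perp f}_\Upsilon^2
\le(1+\tr\hG)M^{-2p}\nm{f}_p^2$. Hence, on $\Omega$,
\[
\tau\nm{f}_\Upsilon^2\lesssim(1+\tr\hG)\bigl(\tau\nm{f}_{\hG}^2+\nm{f}_p^2\bigr).
\]
We always have $R\preceq B^{-1}$ and $\Ex\tr\hG\le d\tr\Upsilon$. Therefore
\eqref{Rsup} yields
\begin{equation}\label{Rjj}
\Ex R_{jj}\lesssim\min\{1/(\tau\upsilon_j),\ j^{-2p}\}.
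\end{equation}

Take $\tau=n$. Proposition \ref{pr:dpp} and \eqref{Rjj} give
\[
\Ex\nm{\Pi_m\cb^n-\beta}_s^2\lesssim
\sum_{j\le m}\frac{j^{2s}}{n\upsilon_j}+m^{-2(p-s)},
\]
which proves Proposition \ref{pr:trunc}. For $\cb^n$ itself, the last term is
replaced by $\sum_{j>m}j^{2s-2p}\lesssim m^{-q}$. With
$m=(\frac12\log n)^{1/(2a)}$ this proves Theorem \ref{th:upper}(ii).

For part (i), take the stated $\tau$ and write $\cb^\tau-\beta=h+v$ as in
\eqref{three}. By \eqref{Rjj} and \eqref{balance},
\[
\Ex\nm{v}_s^2\lesssim\frac1n\sum_jj^{2s}\min(j^{2a},\tau j^{-2p})
\lesssim\frac{m_*^{2a+2s+1}}{n}=\delta_n .
\]
The last bound in \eqref{three}, applied with $\ell=\Pi_M^\perp X_i$ and averaged
over $i$, gives $\Ex_X\nm{\Pi_M^\perp h}_{\hG}^2\le\rho M^{-2p}\tr\hG$. Together
with the second bound in \eqref{three} and with \eqref{emp}, this shows that
$\Ex[\one_\Omega\nm{\Pi_Mh}_\Upsilon^2]\lesssim1/\tau$. We also have
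$\Ex_Xh_j^2\le\rho j^{-2p}$ for all $j$, and $N\le M$ because $\nu>2$. Splitting
the sum at $N$, we conclude that
\[
\Ex\nm{h}_s^2\lesssim N^{2a+2s}/\tau+N^{-q}+P(\Omega^c)\lesssim\delta_n .
\]
This proves part (i).
\end{proof}

\paragraph{A technical assertion.}
\begin{lem}\label{lem:load}
For large $n$, the vectors $g_\alpha$ in \eqref{V} can be chosen so that the rows
of $V$ have squared norm $O(1/\log n)$ and the following holds. For every
$k_0\le k\le k_1$ and every nonempty $T\subset I_k$, there are a triple
$\alpha=(k,l,i)$ and a unit vector $y$ supported on $T$ such that the restriction
$w$ of $V_\alpha$ to $T$ satisfies
\[
\nm{w}\le1,\qquad\ip{w,y}\ge\theta/3,\qquad\nm{V^ty}\le1 .
\]
\end{lem}
\begin{proof}
For $l=0$ take $g_\alpha=\one_{I_k}$. For $l\ge1$ let the entries of all $g_\alpha$
on $I_k$ be independent and standard normal. With probability tending to one they
are all bounded by $\log n$ in absolute value. Each row of $V$ then has squared
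norm at most $\theta^2(2L\log^2n+1)=O(1/\log n)$.

Let $r=|T|$. If $r<2D$, take $\alpha=(k,0,1)$ and $y=\psi_j$ for any $j\in T$. Then
$\nm{w}^2<2D\theta^2\le1$ and $\ip{w,y}=\theta$, while $V^ty$ is a row of $V$.

If $r\ge2D$, let $l=\lfloor\log_2r\rfloor$. Restrict to $T$ all columns of $V$
other than the $L$ columns $(k,l,\cdot)$, and let $F$ be their orthogonal
complement in $\R^T$. The space $F$ has dimension at least $r/2$ and is independent
of the vectors $g_{(k,l,i)}$. Given $F$, the squared norms of the projections of
these vectors onto $F$ are independent $\chi^2_{\dim F}$ variables. We have
$P(\chi_t^2\le t/4)\le e^{-t/4}$ by Chernoff's bound. So the probability that all
$L$ of them are below $r/8$ is at most $e^{-rL/8}\le n^{-3r}$. There are at most
$n^r$ sets $T$ of size $r$. Hence, with probability tending to one, every such $T$
has an index $i$ for which the projection has squared norm at least $r/8$.

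Take $\alpha=(k,l,i)$, and let $y$ be this projection normalized to length one.
Then $\ip{w,y}\ge\theta\sqrt{2^{-l}r/8}\ge\theta/3$. Only the $L$ columns
$(k,l,\cdot)$ contribute to $V^ty$. Both $\nm{w}^2$ and $\nm{V^ty}^2$ are therefore
at most $L\theta^22^{-l}r\log^2n\le2L\theta^2\log^2n\le1$.
\end{proof}

\end{document}
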